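# Near-unanimous instability with coalitions of bounded size: $k$-stable matchings beyond pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matching of $n$ agents is *$k$-stable* if every alternative matching is preferred by fewer than $k$ agents. Aziz, Csáji, and Cseh showed that when agents form pairs, a $cn$-stable matching always exists for a constant $c<1$. No such constant exists when agents compete for objects that have no vote. We ask whether a constant exists whenever everybody votes and coalitions have bounded size, and we show that the answer is no. There is an absolute constant $d$ such that, for every $\varepsilon>0$, some roommates instance with rooms of size $d$ and strict, complete preferences has the following property: every matching is blocked by disjoint rooms that together contain at least $(1-\varepsilon)n$ agents. In contrast, for coalitions of size at most three and arbitrary preferences, a $cn$-stable matching always exists for an absolute constant $c<1$. We compute neither constant.

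## 1 Introduction

A division of agents into groups is hard to defend if almost all of them would vote for the same alternative. A designer therefore wants to know which supermajority she can always withstand. Aziz, Csáji, and Cseh (2025) studied this question in three classical markets. In the marriage and roommates models, some matching withstands a fixed supermajority, however large the market is. In the house allocation model, every matching may lose a vote by $n-1$ to $1$.

There is a tempting explanation for the difference. Houses can be passed from one agent to the next without being asked, whereas a partner has a vote. This suggests that a fixed supermajority should suffice whenever all participants vote and each coalition is small. We show that this principle holds for coalitions of size three and fails for a larger fixed size.

**Input types.** Agents rank the coalitions they may join, and a matching is a set of disjoint coalitions. We use two models.

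- *Hypergraph model of rank $d$.* Any family of coalitions with at most $d$ members may be acceptable. Rank two contains the marriage and roommates models. Rank three contains three-sided marriage and exchanges along cycles of length at most three.
- *$d$-dimensional roommates model.* The acceptable coalitions, called rooms, are all sets of exactly $d$ agents.

**Optimality condition.** A matching is $k$-stable if no alternative is strictly better for $k$ or more agents. Our main result is that for one fixed room size, no fraction $k/n<1$ guarantees a $k$-stable matching. The order of the quantifiers is essential. Condorcet cycles easily push the fraction towards $1$ if the rooms are allowed to grow, but our rooms do not grow. Our second result is that in rank three, some fraction below $1$ does suffice.

**Structure of the paper and techniques.** Section 2 reviews earlier work, and Section 3 gives the definitions and theorems. In Section 4 we make bounded coalitions imitate a market with divisible money. The main ingredient is a packing problem with many nearly optimal solutions, obtained from Kalai's quantitative version of Arrow's theorem. Section 5 treats rank three by Scarf's lemma, random sampling, and the Gallai–Edmonds decomposition. Section 6 lists open questions.

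## 2 Related work

### 2.1 $k$-stability and supermajority rules

Thakur (2021) introduced majority stable matchings, and Aziz et al. (2025) generalized them to $k$-stable ones. The latter paper is the closest to ours. It proves that a $cn$-stable matching exists for $c>\frac12$ in the marriage model and for $c>\frac56$ in the roommates model. In house allocation, it shows that deciding existence is NP-complete for every fixed $c\in(0,1)$.

In voting theory, minimizing the largest vote against an outcome is the minimax rule (Kramer, 1977). Greenberg (1979) bounded the required supermajority in terms of the dimension of a convex outcome space. Caplin and Nalebuff (1988) obtained a bound of 64% under assumptions on the preferences and their distribution. We ask whether the size of the coalitions can play a similar role.

### 2.2 Matchings with larger coalitions

With three-sided coalitions, stable matchings need not exist (Alkan, 1988), and deciding their existence is NP-complete (Ng and Hirschberg, 1991). Ostrovsky and Rosenbaum (2014) showed that a constant fraction of all triples can always be kept from blocking. Such a count does not yield $k$-stability, because $n/3$ disjoint blocking triples already win a unanimous vote. Cseh and Peters (2021) studied popularity in three-sided markets with cyclic preferences. We know of no earlier answer to our question for any fixed coalition size above two.

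### 2.3 Relaxing stability

Fractional stable matchings exist in every hypergraph (Scarf, 1967; Aharoni and Fleiner, 2003). They can be rounded to integral ones if capacities may change slightly (Nguyen and Vohra, 2018; Csáji, 2025). Approximate cores also exist in large replications of a fixed game (Kaneko and Wooders, 1982). Our main theorem shows how little survives when the outcome is integral, the capacities are fixed, and the number of agent types is unrestricted.

## 3 Preliminaries

### 3.1 Input

An instance consists of a set $N$ of $n$ agents and a family of nonempty *acceptable coalitions*. It has *rank $d$* if each of them has at most $d$ members. Every agent $v$ has a strict order $\succ_v$ on the acceptable coalitions containing $v$, and considers being unmatched, denoted by $\emptyset$, the worst outcome.

A *matching* $M$ is a set of disjoint acceptable coalitions, and $M(v)$ is the outcome of $v$ in $M$. In a *$d$-dimensional roommates instance*, $d$ divides $n$ and the acceptable coalitions are all $d$-element sets.

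### 3.2 Optimality

An acceptable coalition $e$ *blocks* $M$ if $e\succ_v M(v)$ for all $v\in e$. A matching $M$ is *$k$-stable* if $|\{v: M'(v)\succ_v M(v)\}|<k$ for every matching $M'$. For an instance $I$, let
$$\kappa(I)=\min_M\max_{M'}|\{v: M'(v)\succ_v M(v)\}|.$$
Then $I$ has a $k$-stable matching exactly when $\kappa(I)<k$.

**Example 1 (A Condorcet cycle of rooms).** Let $N=\mathbb Z_{d+1}$, with acceptable coalitions $e_i=N\setminus\{i\}$. Agent $j$ has the order $e_{j+1}\prec_j e_{j+2}\prec_j\dots\prec_j e_{j-1}$. Everyone except $i+1$ gains when $e_i$ is replaced by $e_{i+1}$. Hence $\kappa/n=d/(d+1)$, which stays away from $1$ for fixed $d$.

### 3.3 Our problems and contribution

We ask for which $d$ there is a constant $c<1$ such that every instance of rank $d$ has a $cn$-stable matching.

**Theorem 1.** *There is an integer $d_0$ with the following property. For every positive multiple $d$ of $d_0$ and every $\varepsilon>0$, there is a $d$-dimensional roommates instance in which every matching is blocked by pairwise disjoint rooms that cover at least $(1-\varepsilon)n$ agents. In particular, the instance has no $(1-\varepsilon)n$-stable matching.*

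**Corollary 2.** *Fix $d\ge d_0$ and a rational $c\in(0,1)$. It is NP-hard to decide whether an instance of rank $d$, with possibly incomplete lists, has a $cn$-stable matching.*

**Theorem 3.** *There is a constant $c<1$ such that every instance of rank three has a $cn$-stable matching.*

Theorem 3 also holds with ties, since breaking them cannot remove a strict improvement. Table 1 places the results next to the known ones.

| Model | A $cn$-stable matching is guaranteed | Source |
|---|---|---|
| House allocation | for no $c<1$ | Aziz et al. (2025) |
| Marriage | for $c>1/2$ | Aziz et al. (2025) |
| Roommates | for $c>5/6$ | Aziz et al. (2025) |
| Rank three | for some $c<1$ | Theorem 3 |
| Rank $d\ge d_0$ | for no $c<1$ | Theorem 1 |

*Table 1: Supermajorities that can always be withstood.*

## 4 Rooms of a large fixed size

If a fixed sum of money can be divided freely, then every division can be overturned: expropriate a few agents and give everybody else a little more. Two obstacles arise when we imitate this with bounded coalitions.

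First, money cannot move between coalitions. We overcome this by offering a very large number of ways to partition the agents into small sets that earn money. Whatever the agents demand, one of these partitions can be assembled into bounded coalitions that waste almost nothing.

Second, a bounded coalition can pay only a bounded amount, and an agent who already receives the maximum cannot gain. We let such an agent convert her money into a house. House owners then improve by the shift that Aziz et al. (2025, Example 1) use in house allocation.

### 4.1 A packing problem with many nearly optimal solutions

A *test* is a triple $(x^1,x^2,x^3)$ of vectors in $\{0,1\}^L$ such that in no coordinate are the three bits equal. There are $6^L$ tests. We need two known facts.

**Fact A** (Kalai, 2002; Friedgut, Kalai, and Naor, 2002; see O'Donnell, 2014, Section 2.5). *There is an absolute constant $K_0$ with the following property. Suppose that $f:\{0,1\}^L\to\{0,1\}$ satisfies $f(x^1)=f(x^2)=f(x^3)$ on at most a $\delta$ fraction of the tests. Then for some $t$, the function $f$ differs from $x\mapsto x_t$ or from $x\mapsto 1-x_t$ on at most a $K_0\delta$ fraction of its inputs.*

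**Fact B** (expanders; see Dinur, 2007). *There are constants $D$ and $h>0$ such that every finite set carries a simple graph of maximum degree at most $D$ in which each set $B$ of at most half of the vertices is left by at least $h|B|$ edges.*

The construction below uses standard devices from hardness of approximation. These are the long code (Bellare, Goldreich, and Sudan, 1998) and the linking of copies of a variable by an expander (Papadimitriou and Yannakakis, 1991).

A *position* is a pair $p=(T,i)$, where $T=(x^1,x^2,x^3)$ is a test and $i\in\{1,2,3\}$. Its *label* is $x(p)=x^i$. The positions with a given label form a *cloud*, and every cloud has $3^{L+1}$ positions. Write $2m=3\cdot6^L$ for the number of positions. Put a graph from Fact B on each cloud.

The ground set $X$ consists of

- one element for each test;
- two *ports* $(p,0)$ and $(p,1)$ for each position $p$;
- two *arcs* $(p,p')$ and $(p',p)$ for each edge $pp'$ in a cloud.

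We define two kinds of subsets of $X$.

- **Checks.** Let $\alpha$ assign bits to the three positions of a test $T$. We require that the bits are not all equal and that positions with equal labels get equal bits. The check of $(T,\alpha)$ contains the element of $T$ and the three ports $(p,1-\alpha(p))$. For each position $p$ of $T$, it also contains all arcs leaving $p$ if $\alpha(p)=0$, and all arcs entering $p$ if $\alpha(p)=1$.
- **Coins.** Let $t\in\{1,\dots,L\}$. For each label $x$ with $x_t=0$, fix a bijection from its cloud to the cloud of the label obtained by flipping $x_t$. If $p$ is mapped to $p'$, then $\{(p,0),(p',1)\}$ is a coin of *direction* $t$.

There are $m$ coins of each direction, and no coin has two directions. A *packing* is a family of disjoint checks and coins.

Let $\mathcal P_t$ consist of the coins of direction $t$ and the $6^L$ checks with $\alpha(p)=x(p)_t$. This is a partition of $X$. Indeed, each position has one port in a check and one in a coin. The two ends of an arc get the same bit, so exactly one of them claims the arc.

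The first lemma says that a packing can mix directions only by giving up checks.

**Lemma 4.** *There is an absolute integer constant $K\ge1$ such that in every packing with $6^L-r$ checks, all but at most $Kr$ coins have the same direction.*

*Proof.* The checks of the packing belong to distinct tests, so they assign a bit $\alpha(p)$ to all but $3r$ positions. Adjacent assigned positions get the same bit. Within one test this holds by definition. Otherwise, $\alpha(p)=0$ and $\alpha(p')=1$ would put the arc $(p,p')$ in two checks.

Let $f(x)$ be a most frequent bit in the cloud of $x$. The positions assigned the other bit form at most half of the cloud, and every edge leaving them ends in an unassigned position. By Fact B, all but $r_1=3r(1+D/h)$ positions are therefore assigned the bit $f(x(p))$. So $f$ is constant on at most $r_1$ tests.

Fact A gives a function $g$, equal to $x_t$ or $1-x_t$, that differs from $f$ on the labels of at most $3K_0r_1$ positions. Call $p$ *good* if it is assigned the bit $g(x(p))$. At most $(1+3K_0)r_1$ positions are not good.

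Suppose that the packing contains a coin $\{(p,0),(p',1)\}$ with $p$ and $p'$ good. Its ports lie in no check of the packing, so $\alpha(p)=0$ and $\alpha(p')=1$. Thus $g$ differs on the two labels, and the coin has direction $t$. Each position has two ports, so at most $2(1+3K_0)r_1$ coins have another direction. ∎

From now on, $Z$ is a sufficiently large integer and $L=Z^5$. In particular, $m$ exceeds any fixed power of $Z$.

For each $t$, attach the checks of $\mathcal P_t$ to distinct coins of direction $t$. This partitions $X$ into $m$ *blocks of direction $t$*, each consisting of one coin and at most one check. A block has at most $q=3D+6$ elements, so $2m\le|X|\le qm$.

Every check gets weight $KZ$, and every coin will get a weight in $\{0,\dots,Z-1\}$. We write $w(\cdot)$ for total weight and $w^*$ for the maximum weight of a packing. A block weighs less than $(K+1)Z$.

**Lemma 5.** *The coin weights can be chosen so that the following statements hold.*

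1. *$w^*=\max_t w(\mathcal P_t)$, and $w(\mathcal P_t)\ge w^*-2m$ for every $t$.*
2. *For every $y:X\to\mathbb Z$ there is a direction in which all but at most $2m/Z$ blocks can be split into pairs $\{B,B'\}$ with*
$$w(B)+w(B')\equiv\sum_{v\in B\cup B'}y(v)\pmod Z.$$

*Proof.* Choose the coin weights independently and uniformly. We show that each statement holds with probability tending to $1$ as $Z$ grows.

1. In Lemma 4, the $r$ missing checks weigh $KrZ$, which is at least the weight of the exceptional coins. So every packing weighs at most as much as some $\mathcal P_t$. The weights $w(\mathcal P_t)$ have a common mean. By Hoeffding's inequality, they are all within $m$ of it, except with probability at most $2Le^{-2m/Z^2}$.

2. Fix $y$ modulo $Z$. The residues $w(B)-\sum_{v\in B}y(v)$, taken over all blocks of all directions, are independent and uniform. Call a direction *bad* if the number of its blocks with some residue differs from $m/Z$ by more than $m/Z^2$. By Hoeffding's inequality, this has probability at most $2Ze^{-2m/Z^4}\le e^{-m/Z^4}$.

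   All $L$ directions are bad with probability at most $e^{-mZ}$. There are at most $Z^{qm}$ choices of $y$ modulo $Z$, and $Z^{qm}e^{-mZ}\to0$. In a direction that is not bad, pair blocks with opposite residues. At most $m/Z+2\le 2m/Z$ blocks remain. ∎

### 4.2 Money and houses

Fix weights as in Lemma 5. The agent set $N$ is the union of $Z$ disjoint copies $X_1,\dots,X_Z$ of $X$, which we call *banks*. Thus $|X|=n/Z$.

Each bank has its own currency, represented by a unit vector $\mathbf e_i\in\mathbb Z^Z$. A check, coin, or block of weight $w$ in bank $i$ has *income* $w\mathbf e_i$. Put $b=2(K+1)$ and $R=bZ$, so that two blocks together weigh less than $R$.

The set of *levels* is $\Lambda=\{0,1,\dots,2R+Z\}$. For an agent $v\in X_i$, the *price* of level $\ell$ is
$$\pi_v(\ell)=\begin{cases}\ell\,\mathbf e_i&\text{if }\ell\le2R,\\ R\,\mathbf e_i+R\,\mathbf e_j&\text{if }\ell=2R+j\text{ with }1\le j\le Z.\end{cases}$$
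Levels up to $2R$ are amounts of money. Level $2R+j$ is a house of quality $j$, and we call an agent at such a level an *owner*.

A set $S\subseteq N$ *can afford* an assignment $\lambda:S\to\Lambda$ if it contains disjoint checks and coins whose total income is at least $\sum_{v\in S}\pi_v(\lambda(v))$ in every coordinate. Given an assignment, the *surplus* of a family of disjoint blocks is its total income minus the total price of its members' levels.

**Lemma 6.** *There is an absolute constant $d_1$ with the following property. If $N$ can afford $\lambda$, then there are an assignment $\lambda':N\to\Lambda$ and pairwise disjoint sets, called teams, such that*

1. *each team has at most $d_1$ agents and is a disjoint union of at least two blocks, whose total surplus under $\lambda'$ is nonnegative;*
2. *all but $O(|X|)$ agents $v$ belong to a team and satisfy $\lambda'(v)>\lambda(v)$.*

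*Proof.* We first raise the levels, then remove the remainders modulo $Z$, and finally balance the integers that are left.

**Claim.** *There is an assignment $\lambda'$ that exceeds $\lambda$ on all but at most $m$ agents and whose total price is at most $w^*+|X|$ in every coordinate.*

*Proof.* The total price of $\lambda$ is at most $w^*$ in every coordinate. We treat three kinds of agents.

- An agent below level $2R$ moves up by one. This costs at most $|X|$ in each currency.
- An agent of bank $i$ at level $2R$ moves to level $2R+i$. Her price remains $2R\mathbf e_i$.
- List the owners under $\lambda$ as $v_1,\dots,v_r$ in nondecreasing order of level. Set $\lambda'(v_k)=\lambda(v_{k+m})$ for $k\le r-m$, and give level $0$ to the remaining owners.

Since $w^*<mR$, at most $m$ owners have the same level under $\lambda$. Hence $\lambda(v_{k+m})>\lambda(v_k)$. The total price paid by these owners does not increase: each term $R\mathbf e_i$ for an owner's bank is kept or dropped, and each term $R\mathbf e_j$ for a house is passed on or dropped. ■

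For each bank $i$, apply Lemma 5(2), taking $y(v)$ to be the $i$th coordinate of $\pi_v(\lambda'(v))$. The blocks of the chosen directions partition $N$. By Lemma 5(1) and the claim, their total surplus is at least $-2m-|X|\ge-2|X|$ in every coordinate.

Discard the unpaired blocks. This discards at most $2mq=O(|X|)$ agents and lowers each coordinate by at most $(2m/Z)R\le b|X|$.

The surplus of each pair is divisible by $Z$. In the pair's own currency this follows from Lemma 5, and in the other currencies it follows from $Z\mid R$. Write the surplus as $Z\mathbf s$ and call $\mathbf s$ the *balance* of the pair. Then
$$\|\mathbf s\|_1\le\gamma:=(4q+1)b,$$
and the balances sum to at least $-(b+2)|X|/Z$ in every coordinate.

If a pair contains an owner under $\lambda'$, then her price in the pair's own currency already exceeds its income, so $\mathbf s\le\mathbf0$. Otherwise $\mathbf s$ is a multiple of a single $\mathbf e_i$. Every pair is therefore of one of two kinds:

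- a *lender*, with $\mathbf s=a\mathbf e_i$ and $1\le a\le b$;
- a *borrower*, with $\mathbf s\le\mathbf0$.

Group the lenders of balance $a\mathbf e_i$ into *bundles* of $b!/a$ pairs. Group the borrowers into bundles of $b!$ pairs with equal balance. There are at most $(2Z+1)^\gamma$ different balances, so at most $b!(2Z+1)^\gamma\le|X|/Z$ pairs are left over. After we discard them, the total balance is at least $-(2b+2)|X|/Z$ in every coordinate.

While the total is negative in some coordinate $j$, discard a borrower bundle that is negative in coordinate $j$. This raises that integer coordinate and lowers no other. So we discard at most $(2b+2)|X|$ bundles, which contain $O(|X|)$ agents.

Now the total balance is nonnegative. A lender bundle of bank $j$ has balance exactly $b!\,\mathbf e_j$. A borrower bundle has balance $-b!\sum_jk_j\mathbf e_j$, where the $k_j$ are nonnegative integers with sum at most $\gamma$. We can thus give each borrower bundle $k_j$ lender bundles of bank $j$, for every $j$, without using a bundle twice.

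The resulting sets and the unused lender bundles are the teams. Each has nonnegative surplus and at most $d_1=2q(\gamma+1)b!$ agents. ∎

### 4.3 Nonexistence

So far a coalition may be able to afford many assignments, while in a roommates instance the room alone must determine how well off its members are. We fix one assignment for each room at random. Blocks are interchangeable enough for this to cost almost nothing.

*Proof of Theorem 1.* Let $d_0=d_1!$, let $d$ be a multiple of $d_0$, and let $Z$ be a sufficiently large multiple of $d$. In this proof, implied constants may depend on $d$. Put
$$\rho=|\Lambda|^{-d},\qquad r=\lceil 2d\ln(n|\Lambda|)/\rho\rceil.$$
Since $\ln n=O(Z^5)$, we have $r=Z^{O(1)}$.

**Claim.** *One can choose an assignment $\lambda_S:S\to\Lambda$ for each room $S$ so that the following holds. Let $\lambda':N\to\Lambda$, and let $B_1,\dots,B_r,C_1,\dots,C_r$ be disjoint nonempty sets with $|B_i|+|C_j|=d$ for all $i,j$. Then some room $S=B_i\cup C_j$ satisfies $\lambda_S=\lambda'|_S$.*

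*Proof.* Choose the assignments independently and uniformly. The $r^2$ rooms $B_i\cup C_j$ are distinct, so all of them fail with probability at most $e^{-\rho r^2}\le(n|\Lambda|)^{-2dr}$. There are at most $d(n|\Lambda|)^{dr}$ choices of the sets and of the values of $\lambda'$ on them. The union bound gives the claim. ■

For $v\in S$, define the utility
$$u_v(S)=\begin{cases}\lambda_S(v)&\text{if $S$ can afford }\lambda_S,\\0&\text{otherwise.}\end{cases}$$
Each agent ranks her rooms by utility and breaks ties arbitrarily. This completes the instance.

Let $M$ be any matching. Set $\lambda(v)=u_v(M(v))$ for matched agents and $\lambda(v)=0$ for the others. The rooms of $M$ are disjoint and level $0$ is free, so $N$ can afford $\lambda$. Take $\lambda'$ and the teams from Lemma 6.

For each $s\le d_1$, merge the teams of size $s$ in groups of $d/s$. At most $dd_1$ agents are left over. We obtain disjoint rooms, each a union of at least two blocks with nonnegative total surplus.

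Mark one block in each of these rooms, and classify the rooms by the size and the surplus of the marked block. Such a surplus has at most $q+1$ nonzero coordinates, each an integer of absolute value $O(Z)$. So there are $Z^{O(1)}$ classes.

Within a class, the marked block of one room together with the unmarked part of any room is again a room of nonnegative surplus. It can therefore afford $\lambda'$. By the claim, we can greedily form disjoint rooms $S$ of this kind with $\lambda_S=\lambda'|_S$, until fewer than $r$ marked blocks remain in the class. Over all classes, this loses at most $drZ^{O(1)}\le|X|$ agents.

Every member $v$ of a new room $S$ has $u_v(S)=\lambda'(v)$. Discard the $O(|X|)$ new rooms that contain an agent with $\lambda'(v)\le\lambda(v)$. The remaining rooms block $M$, and they cover all but $O(|X|)=O(n/Z)$ agents. This is at most $\varepsilon n$ for large $Z$. ∎

As $\ln n=O(Z^5)$, the proof gives infinitely many instances in which the blocking rooms miss only $O(n/(\log n)^{1/5})$ agents.

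### 4.4 Hardness

With Theorem 1 available, hardness follows by the padding method of Aziz et al. (2025).

*Proof of Corollary 2.* Given a marriage instance $I$ with $n_I$ agents and an integer $k\le n_I$, it is NP-hard to decide whether $\kappa(I)\le k$ (Aziz et al., 2025). By Theorem 1, there is a fixed instance $J$ of rank $d_0$, with $n_J$ agents, such that $\kappa(J)>cn_J$.

Add to $I$ the least number $a$ of disjoint copies of $J$ for which $c(n_I+an_J)\le k+a\kappa(J)$. Then add agents with empty lists until the total number $n$ of agents first satisfies $cn>k+a\kappa(J)$. We have $n=O(n_I)$ and $cn<k+a\kappa(J)+1$.

The value $\kappa$ is additive over disjoint unions. So the new instance has a $cn$-stable matching if and only if $\kappa(I)+a\kappa(J)<cn$, which is equivalent to $\kappa(I)\le k$. ∎

## 5 Coalitions of size at most three

We let every agent propose coalitions fractionally, with a very small capacity. After the proposer is removed, a coalition becomes an edge of a graph. Rounding in this graph proves Theorem 3 unless the graph consists almost entirely of triangles. In that case, we use a matching that defeats our first attempt to build a better one.

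We need two more known facts. The notation of this section is independent of Section 4.

**Fact C** (Scarf, 1967; for this form, see Csáji, 2025, Lemma 2.7). *Let $Q$ be a nonnegative matrix without a zero column, and let $\mathbf b$ be a positive vector. Suppose that each row strictly orders the columns in which it is positive. Then there is $x\ge0$ with $Qx\le\mathbf b$ such that every column $j$ has a tight row $i$ with $Q_{ij}>0$ that ranks every column $k$ with $Q_{ik}x_k>0$ at least as high as $j$.*

**Fact D** (Gallai–Edmonds; see Lovász and Plummer, 1986). *Every graph $G$ has a vertex set $Y$ with the following properties. Each odd component of $G-Y$ has a perfect matching after the deletion of any one vertex. Every maximum matching of $G$ covers all vertices outside these components, matches $Y$ into distinct odd components, and has $(|C|-1)/2$ edges inside each odd component $C$.*

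*Proof of Theorem 3.* Let $\eta$ be the reciprocal of a sufficiently large integer. Implied constants do not depend on $\eta$. Put
$$\Delta=\eta^{-2},\qquad\beta=\eta^3,\qquad\mu=\beta n.$$
Suppose that an instance of rank three has no $(1-\eta^4)n$-stable matching. Then every matching $M$ has a *challenger*, that is, a matching preferred to $M$ by all but at most $\eta\mu$ agents. All but $3\eta\mu$ agents lie in coalitions of the challenger that block $M$. Some matching gives an agent her best outcome, so $\eta\mu\ge1$.

An *offer* is a pair $(s,e)$, where $e$ is an acceptable coalition and $s\in e$. We call $s$ its *proposer* and the other members of $e$ its *receivers*. Apply Fact C with one column per offer and two $0/1$ rows per agent. The first row bounds the total value of the offers she proposes by $\beta$. The second bounds the total value of the offers she receives by $1$. Both rows follow her preferences, with ties broken arbitrarily. Let $x$ be the resulting vector.

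A *hub* is an agent whose receiver row is tight. The set $H$ of hubs satisfies $|H|\le2\sum x\le2\mu$. For a hub $v$, let $\tau_v$ be her worst coalition among the offers of positive value that she receives. For an agent $s$ with a tight proposer row, let $\sigma_s$ be her worst coalition among the offers of positive value that she proposes. For all other agents, let $\sigma_s=\emptyset$. Fact C gives
$$e\succ_s\sigma_s\quad\Longrightarrow\quad e\preceq_v\tau_v\ \text{ for some hub }v\in e\setminus\{s\}.\tag{1}$$

Applying (1) to a challenger of the empty matching shows that at most $2|H|+\eta\mu\le5\mu$ proposer rows are slack. Hence $\sum x\ge(1-5\beta)\mu$.

We view an offer as an edge whose ends are its receivers, adding private dummy vertices if there are fewer than two. Every hub is a vertex of the multigraphs below, even if it is isolated. Given a set $S\subseteq N\setminus H$, call an acceptable coalition *double* if it consists of one hub and two agents $s,s'\in S$ who prefer it to $\sigma_s$ and $\sigma_{s'}$, respectively.

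**Claim 1.** *There are sets $S\subseteq N\setminus H$ and $W\subseteq H$ and a multigraph $G$ of offers of positive value with the following properties.*

- *(a) The edges of $G$ have distinct proposers, all in $S$, and have no end in $S$.*
- *(b) $G$ has at least $\Delta\mu/2$ edges and maximum degree at most $\Delta$, and $\sum_{v\in H}(\Delta-\deg v)=O(\eta\Delta\mu)$.*
- *(c) At most $2\eta\mu$ hubs outside $W$ lie in double coalitions. The hubs in $W$ are covered by a family $\mathcal D$ of disjoint double coalitions that contain no proposer of an edge of $G$.*

*Proof.* Put each agent in a set $S_0$ independently with probability $\eta$. Each $s\in S_0$ independently picks at most one of her offers, choosing $o$ with probability $x_o/\beta$. So $o$ is picked with probability $\Delta x_o$.

Let $\ell_v\le1$ be the total value that $v$ receives. The number $Y_v$ of picked offers that $v$ receives has mean $\Delta\ell_v$ and variance at most $\Delta\ell_v$. At most $4\mu$ agents have $\ell_v\ge\frac12$, and for them $\mathbb E|Y_v-\Delta\ell_v|\le\sqrt\Delta=\eta\Delta$. For the others, $(Y_v-\Delta)^+\le2(Y_v-\Delta\ell_v)^2/\Delta$, and the right side has expectation at most $2\ell_v$. Therefore
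$$\mathbb E\Big[\sum_{v\in N}(Y_v-\Delta)^++\sum_{v\in H}(\Delta-Y_v)^+\Big]=O(\eta\Delta\mu).$$
The expected number of picked offers with an end in $S_0$ is at most $2\eta\Delta\mu$. By Markov's inequality, both quantities are $O(\eta\Delta\mu)$ with probability at least $\frac34$. Since $\Delta\mu\ge\eta^{-3}$, Chebyshev's inequality shows that at least $0.9\Delta\mu$ offers are picked with probability at least $\frac34$. Fix an outcome with all these properties.

Let $S=S_0\setminus H$. Delete the picked offers that have an end in $S_0$ or a proposer in $H$, and then delete edges at vertices of degree above $\Delta$ until there are none. Only $O(\eta\Delta\mu)$ edges are deleted, so (a) and (b) hold.

For $i=1,2,\dots$, let $\mathcal D_i$ be a maximal family of disjoint double coalitions that avoid the members of $S$ used by $\mathcal D_1,\dots,\mathcal D_{i-1}$. Let $W_i$ be its set of hubs. By maximality, a double coalition avoiding the members of $S$ used by $\mathcal D_1,\dots,\mathcal D_i$ has its hub in $W_i$. So $W_{i+1}\subseteq W_i$, and some $i\le1/\eta$ has $|W_i\setminus W_{i+1}|\le2\eta\mu$.

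For this $i$, remove from $S$ the agents used by $\mathcal D_1,\dots,\mathcal D_i$. Delete the edges whose proposers are used by $\mathcal D_1,\dots,\mathcal D_{i+1}$. There are at most $4\mu(1/\eta+1)=O(\eta\Delta\mu)$ such edges, so (a) and (b) still hold. Property (c) holds with $W=W_{i+1}$ and $\mathcal D=\mathcal D_{i+1}$. ■

For a matching $M$, define the sets of *satisfied proposers* and *failing hubs* by
$$A(M)=\{s\in S: M(s)\succeq_s\sigma_s\},\qquad F(M)=\{v\in H: M(v)\prec_v\tau_v\}.$$
By (a), a matching of $G$ corresponds to a matching of the instance. Each of its edges satisfies its proposer, and no hub that it covers fails.

**Claim 2.** *Every matching $M$ of the instance satisfies*
$$|A(M)|\le|F(M)|+|F(M)\cap W|+5\eta\mu.\tag{2}$$
*If a matching $P$ of $G$ leaves the set $U$ of hubs uncovered, then*
$$|P|\le|U\setminus W|+5\eta\mu.\tag{3}$$

*Proof.* All but $3\eta\mu$ members of $A(M)$ lie in coalitions of a challenger that block $M$. By (1), such a coalition $e$ contains a hub $v$ with $M(v)\prec_ve\preceq_v\tau_v$, so $v\in F(M)$. The coalition contains at most two members of $A(M)$, and it contains two only if it is double. Now (c) gives (2).

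To get (3), add to $P$ the coalitions of $\mathcal D$ whose hubs lie in $U\cap W$. The resulting matching $M$ has $F(M)\subseteq U$ and $|A(M)|\ge|P|+2|U\cap W|$. Apply (2). ■

A *triangle* is a set of three hubs, any two of which are joined by at least $\Delta/4$ edges of $G$.

**Claim 3.** *There are $t\ge\mu/5$ disjoint triangles that cover all but $O(\eta\mu)$ hubs. Moreover, $|W|=O(\eta\mu)$.*

*Proof.* Take $Y$ from Fact D. Among the odd components of $G-Y$ that consist only of hubs, let $k_1$, $k_3$, and $k_5$ count those of size $1$, of size $3$, and of size at least $5$.

By (b), at least $\Delta k_1-O(\eta\Delta\mu)$ edges join the $k_1$ singletons to $Y$. By Kőnig's edge colouring theorem, some matching covers all but $O(\eta\mu)$ of these singletons. Augment it to a maximum matching $P$, keeping covered vertices covered. If $P$ misses a vertex in an odd component that contains a non-hub, rearrange $P$ there so that it misses a non-hub. The set $U$ of uncovered hubs now satisfies
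$$|U|\le k_3+k_5+O(\eta\mu),\qquad\text{while}\qquad|P|\ge|Y|+k_3+2k_5.$$
By (3), $|Y|+k_5=O(\eta\mu)$, and both $|P|$ and $|U|$ are at most $k_3+O(\eta\mu)$. Hence
$$|H|\le2|P|+|U|\le3k_3+O(\eta\mu).$$
Property (b) also gives $|P|\ge\mu/4$, so $k_3\ge\mu/4-O(\eta\mu)$.

For a vertex $v$ in one of the $k_3$ components, let $d_v$ be its degree inside that component. The nonnegative numbers $\Delta-d_v$ sum to at most $\Delta|Y|+O(\eta\Delta\mu)=O(\eta\Delta\mu)$. So in all but $O(\eta\mu)$ of these components they sum to at most $\Delta/2$. In such a component $\{u,v,z\}$, the number of edges between $u$ and $v$ is $(d_u+d_v-d_z)/2\ge\Delta/4$, and likewise for the other pairs. These components are the required triangles.

Finally, choose one edge in each triangle, missing a member of $W$ whenever the triangle has one. By (3), only $O(\eta\mu)$ triangles meet $W$. Thus $|W|=O(\eta\mu)$. ■

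Inequality (2) now becomes
$$|A(M)|\le|F(M)|+O(\eta\mu)\qquad\text{for every matching }M.\tag{4}$$
We finish by constructing a matching that violates (4).

Let $M_0$ consist of one edge from each triangle. Then $|A(M_0)|\ge t$ and $|F(M_0)|\le t+O(\eta\mu)$. Take a challenger of $M_0$, and let $M_1$ consist of its coalitions that contain a hub. At most $\eta\mu$ hubs lie in $F(M_1)\setminus F(M_0)$.

Let $\mathcal B$ be the set of coalitions of the challenger that block $M_0$ and contain a member of $A(M_0)$. As in Claim 2, each contains a hub of $F(M_0)$, so $\mathcal B\subseteq M_1$. Only $O(\eta\mu)$ of them are double, so $|\mathcal B|\ge t-O(\eta\mu)$. Each of them contributes a satisfied proposer to any matching that contains it.

Call an edge of $G$ *fresh* if its proposer is unmatched in $M_1$. Since $M_1$ covers at most $4\mu$ members of $S$, at most $4\mu$ edges are not fresh. So all but $16\mu/\Delta=O(\eta\mu)$ triangles have a fresh edge on each of their three pairs. We ignore the other triangles from now on. Call a coalition of $\mathcal B$ *inner* if it contains two hubs of one triangle, and *outer* otherwise.

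*Case 1: at least half of $\mathcal B$ is inner.* In $M_1$, replace each inner coalition by a fresh edge on the same two hubs. The result is a matching $M$ with $|A(M)|\ge|\mathcal B|\ge t-O(\eta\mu)$. Each replaced coalition contained a hub of $F(M_0)$, and that hub does not fail in $M$. Hence
$$|F(M)|\le|F(M_0)|+\eta\mu-|\mathcal B|/2\le t/2+O(\eta\mu).$$

*Case 2: at least half of $\mathcal B$ is outer.* An outer coalition meets at most two triangles, each in one vertex. It therefore shares a triangle with at most four other outer coalitions. Choose at least $|\mathcal B|/10$ outer coalitions, no two of which meet the same triangle. In each triangle, add a fresh edge on two vertices that they leave uncovered. The resulting matching $M$ has
$$|A(M)|\ge\tfrac{11}{10}t-O(\eta\mu),\qquad|F(M)|\le t+O(\eta\mu).$$

In both cases, (4) gives $t=O(\eta\mu)$. For small $\eta$ this contradicts $t\ge\mu/5$. The theorem follows with $c=1-\eta^4$. ∎

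## 6 Conclusion and open questions

For pairs and triples, some fixed supermajority can always be withstood. This guarantee does not follow from the bounded size of the coalitions alone. For one fixed room size, a market in which everybody votes can be asymptotically as unstable as house allocation.

Our value of $d_0$ is enormous, and the ranks $4\le d<d_0$ remain open. The proof for rank three uses matching theory in graphs and does not extend directly to rank four. For rank three, Example 1 shows that the constant must exceed $\frac34$, but we do not know its best value. Our proof also gives no polynomial-time algorithm for finding the matching.

The preferences in Theorem 1 are unrestricted, and the agents are not divided into sides. It would be interesting to know whether the theorem holds for $d$-sided marriage or for additively separable preferences.
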